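\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\Ls}{\mathcal L}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Zero-Gated Residual Networks Learn Formulas in Order of Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nakkiran et al.\ conjectured that stochastic gradient descent (SGD) finds a linear classifier first and then a sequence of more complex predictors, and they asked which notion of complexity is at work. We answer this for wide residual networks of any depth whose branches are multiplied by a trainable gate initialized at zero. The measure is the size of a formula built from the network's own blocks. We prove that plain SGD jumps from the best predictor of size $k-1$ to the best predictor of size $k$, and that at width $m$ the jump occurs at time $\Theta(m^{-1/(2k)})$ for $k\ge2$. The inputs and labels are otherwise arbitrary, provided that these best predictors exist and each improves on the last. For convolutional sequence models, formula size is the number of layers, and the conjectured mutual-information identities hold with equality for the predicted scores on every plateau.
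\end{abstract}

\section{Introduction}

A deep network has far more parameters than it needs, yet the function it computes seems to change in an orderly way during training. Nakkiran et al.~\cite{nak} made this observation quantitative. In their experiments a linear classifier accounts for the early progress of SGD, and networks with two, four and six layers account for successive parts of the progress of a deep residual network. They conjectured that SGD passes through predictors of growing complexity without losing what the earlier ones knew about the label. They asked why this happens, and for a measure of complexity that describes it and also controls generalization.

We answer these questions for residual networks whose branches are multiplied by a trainable scalar $\gamma$ that starts at zero, as in ReZero~\cite{rezero} and SkipInit~\cite{de}. The weights have their usual Gaussian scale, and all parameters are trained together with one step size. Two facts drive the dynamics:
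\begin{enumerate}[(i)]
\item a function that needs $k$ applications of a residual block enters the output with a factor $\gamma^k$; and
\item an approximate conservation law makes the gate open in proportion to the distance the weights have travelled.
\end{enumerate}
Our main results are the following.

\begin{claim}[Informal]
A wide network of this kind first converges to the best linear predictor. It then visits the best predictor of formula size $1,2,3,\dots$ in turn. It rests at each one for a time given by an explicit power of the width, and the transitions take a vanishing fraction of that time.
\end{claim}

\begin{claim}[Informal]
For convolutional sequence models, the $k$th predictor is Bayes optimal for the receptive field of $k$ layers. It explains all of the performance of the earlier plateaus, and the later plateaus retain all of its information about the label.
\end{claim}

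We assume no teacher model, no independence between input coordinates, and nothing about the trajectory.

\begin{remark}[Beyond the tangent kernel]
The linearization at initialization~\cite{ntk} contains only functions of size at most one, so it cannot reach the later plateaus. The weight matrices move little in our regime, but the tangent kernel acquires new directions as the gate opens.
\end{remark}

\paragraph{Related Work.}
Hu et al.~\cite{hu} proved the linear phase for two-layer networks on high-dimensional inputs that are linear images of independent coordinates. For fixed kernels on high-dimensional spheres, Ghosh, Mei and Yu~\cite{ghosh} and Xiao~\cite{xiao} describe learning eigenspace by eigenspace. Varre, Y\"uce and Flammarion~\cite{varre} show that lower-order $n$-gram predictors are nearly stationary for simplified transformers. Ren et al.~\cite{ren} obtain shallow-to-deep learning of a hierarchical data model by training one layer at a time.

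Our trajectory is an instance of saddle-to-saddle dynamics. Multi-stage results are known for diagonal linear networks~\cite{pesme}, and for two-layer networks on orthogonal data~\cite{boursier,town} or structured targets~\cite{abbe,zhou}. For deep nonlinear networks, Bantzis, Simon and Jacot~\cite{bantzis} and Rawal and DeWeese~\cite{rawal} study the first escape. Boix-Adser\`a et al.~\cite{boix} treat all stages of networks with diagonal weights, assuming stability properties of the trajectory. Zhang, Saxe and Latham~\cite{zhang} give a framework across architectures whose dynamical part is heuristic. Kumar and Haupt~\cite{kumar} list a proof for the whole course of training of deep networks as open. To our knowledge, ours is the first such proof for a class of deep nonlinear networks on general data.

We borrow several ideas. The expansion over trees is that of Butcher~\cite{butcher}, and it refines the view of a residual network as an ensemble of paths~\cite{veit}. Graded structure of this kind appears in flat limits of kernels~\cite{flat}, and Bai and Lee~\cite{bai} use higher Taylor terms to go beyond linearization. Our conservation law is a relative of balancedness~\cite{du}, our length estimates are of \L{}ojasiewicz type, and our bookkeeping at large width follows tensor programs~\cite{yang}.

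\paragraph{Paper Organization.}
Section~\ref{sec:model} defines the networks and the complexity measure. Section~\ref{sec:main} states the main theorem. Section~\ref{sec:seq} treats sequence models and mutual information, and Section~\ref{sec:disc} lists what remains open. Full proofs are in the appendices.

\section{Complexity via Formula Size}\label{sec:model}

\subsection{Notation and Preliminaries}

An input $x=(x_p)_{p\in\mathcal P}$ has a vector $x_p\in\R^d$ at each of finitely many positions. A filter is a finite family $\mathcal O$ of maps $o:\mathcal P\to\mathcal P$, such as the nine shifts of a $3\times3$ convolution. The network of depth $L$ and width $m$ is
\[
h_{0,p}=Ex_p,\qquad
z_{\ell,p}=\sum_{o\in\mathcal O}U_{\ell,o}h_{\ell-1,o(p)},\qquad
h_{\ell,p}=h_{\ell-1,p}+\gamma V_\ell\,\sigma(z_{\ell,p}),
\]
\[
f(x)=\sum_b a_b^\top\sum_p\Lambda_{bp}h_{L,p}.
\]
The fixed matrix $\Lambda$ specifies the readout: flattening, average pooling or a single position. Initially $\gamma=0$. The entries of $E\in\R^{m\times d}$ are $N(0,1)$, those of $U_{\ell,o},V_\ell\in\R^{m\times m}$ and $a_b\in\R^m$ are $N(0,1/m)$, and all are independent.

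The activation $\sigma$ is real analytic, and each of its derivatives has polynomial growth. Examples are $\tanh$, GELU, SiLU and polynomials. Inputs lie in a compact set $\mathcal X$. We assume that \emph{either $\mathcal X$ is finite}, as for tokens or digital images, \emph{or $\sigma$ is a polynomial}. Networks of all widths then lie in one finite-dimensional space of functions on $\mathcal X$.

Let $\mathcal D$ be a distribution of $(X,Y)\in\mathcal X\times\{0,1\}$. The loss is
\[
\Ls(f)=\E[\psi(f(X))-Yf(X)],
\]
with $\psi(z)=\log(1+e^z)$ for cross-entropy or $\psi(z)=z^2/2$ for square loss. Each SGD step draws one example from $\mathcal D$ and updates every parameter with step size $\eta$. We write $f_t$ for the network after $\lfloor t/\eta\rfloor$ steps. For functions, $|\cdot|$ and $\ip\cdot\cdot$ refer to $L^2(\mathcal D)$. For parameters they are Euclidean.

\subsection{Formula size}

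\begin{definition}\label{def:formula}
A \emph{formula} is a family of functions $(\varphi_p)_{p\in\mathcal P}$ of the form
\[
\varphi_p(x)=\sigma^{(n)}\Big(\sum_{o\in\mathcal O}\omega_o^\top x_{o(p)}\Big)\prod_{i=1}^n\varphi^i_{o_i(p)}(x),
\]
where $n\ge0$, $\omega_o\in\R^d$, $o_i\in\mathcal O$, and $\varphi^1,\dots,\varphi^n$ are formulas. It is thus a rooted tree. Its \emph{size} is its number of nodes, and its \emph{height} is its number of levels.

Let $\F_0$ be the span of the linear functions $\sum_p\Lambda_{bp}\,\omega^\top x_p$. Let $\F_k$ be the span of $\F_0$ and all functions $\sum_p\Lambda_{bp}\varphi_p$ with $\varphi$ of size at most $k$ and height at most $L$. The \emph{complexity} of $g$ is the least $k$ with $g\in\F_k$.
\end{definition}

The measure does not depend on the labels or the width. Here are three examples. The last two use the fact that ridge functions of a continuous nonpolynomial activation, with biases, span all functions on a finite set~\cite{leshno}.

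\begin{enumerate}[(i)]
\item \emph{Vectors.} Take one position, $\sigma(z)=z^2$, and an input with a constant coordinate. For $k<2^L$, the space $\F_k$ consists of the polynomials of degree at most $k+1$.
\item \emph{Images.} Take finitely many pixel values, a constant channel, $3\times3$ filters, a flattening readout and nonpolynomial $\sigma$. Then $\F_0$ consists of all affine functions. For $1\le k\le L$, the space $\F_k$ is spanned by arbitrary functions of $k$ patches whose centers form a connected set.
\item \emph{Sequences.} Take one-hot tokens $x_0,\dots,x_L$, numbered backwards from the latest. Use the filter $\{p\mapsto p,\ p\mapsto\min(p+1,L)\}$, a readout at position $0$, and nonpolynomial $\sigma$. For $k\le L$, the space $\F_k$ consists of all functions of $x_0,\dots,x_k$, the receptive field of $k$ blocks. Formulas that are paths already span it.
\end{enumerate}

On images, size is different from depth. With $\pm1$ pixels, the product of two pixels five columns apart needs three blocks and has complexity $4$. The product of the corners of a $5\times5$ square needs only two blocks and has complexity $5$. This supports the suggestion in~\cite{nak} that counting layers is only an approximation to the true measure.

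\section{SGD Visits the Best Predictor of Each Complexity}\label{sec:main}

Let $g_k$ minimize $\Ls$ over $\F_k$, and put $\Ls_k=\Ls(g_k)$. Fix a number of stages $K\ge1$.

\begin{assumption}\label{asm}
The minimum over $\F_K$ is attained, and $\Ls_0>\Ls_1>\dots>\Ls_K$.
\end{assumption}

The minimum is always attained for square loss. For cross-entropy it is attained if, for example, $0<\Pr[Y=1\mid X]<1$. The strict inequalities are generic. Indeed, fix a finitely supported input distribution on which $\F_0\subsetneq\dots\subsetneq\F_K$. Then $\Ls_k=\Ls_{k-1}$ forces $\Pr[Y=1\mid X=\cdot\,]$ to lie in $\psi'(\F_{k-1})+\F_k^\perp$, which has Lebesgue measure zero.

\begin{theorem}\label{thm:main}
Fix an architecture, a distribution satisfying Assumption~\ref{asm}, and $\eps\in(0,1)$. There is a constant $C$ such that, for all $m\ge C$ and $\eta\le m^{-C}$, the following holds with probability at least $1-\eps$. There are times
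\[
T_0=O(m^{-1}),\qquad T_1=\Theta(m^{-1/2}\log m),\qquad T_k=\Theta(m^{-1/(2k)})\quad(2\le k\le K)
\]
such that, for every $k<K$:
\begin{enumerate}[(a)]
\item $|f_t-g_k|\le\eps$ for all $t\in[T_k,(1-\eps)T_{k+1}]$;
\item for all $t\le(1-\eps)T_{k+1}$, some function in $\F_k$ is within $\eps$ of $f_t$ uniformly on $\mathcal X$.
\end{enumerate}
Moreover, $|f_t-g_K|\le\eps$ at $t=T_K$. If $g_K$ minimizes $\Ls$ over $\bigcup_k\F_k$, this holds for all $t\in[T_K,1]$. The implied constants do not depend on $m$ or $\eta$.
\end{theorem}

\begin{proof}[Proof sketch]
The output can be written as $f=\sqrt m\sum_k\gamma^ku_k$, where $u_k\in\F_k\cap\F_{k-1}^\perp$ is almost affine in the weights. After the parameters have travelled a distance $\lambda$, the $k$th term has size $O(\sqrt m\,\lambda^{k+1})$. Successive terms therefore become visible at well separated distances.

The main task is to show that the gate keeps up with $\lambda$, so that no stage stalls or is skipped. At any time only two consecutive orders matter. A sign symmetry of the initialization makes them orthogonal, and this gives a conservation law for $\gamma^2$. A second task is to keep the expansion valid as the weights move. For this we construct a submultiplicative norm on $\R^m$ in which the Gaussian matrices are almost bounded. The details are in Appendices~\ref{app:main} and~\ref{app:wide}.
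\end{proof}

We call the interval in (a) the $k$th \emph{plateau}. The $K$th plateau is $\{T_K\}$, or $[T_K,1]$ if $g_K$ is optimal. In examples (i) and (ii) with cross-entropy, $g_0$ is logistic regression on the raw input, so the case $k=0$ is the linear learning observed in~\cite{nak}. Earlier predictors are also retained: for $i\le k$, adding a multiple of $g_i$ to $g_k$ cannot lower its loss.

Part (b) shows that the measure controls generalization, with no dependence on the number of parameters.

\begin{corollary}
Use cross-entropy, and let $\mathcal D$ be the empirical distribution of $n$ independent samples from a population on $\mathcal X\times\{0,1\}$. With probability $1-\eps$ over the sample, for every $k<K$, every $f_t$ as in Theorem~\ref{thm:main}(b) has test error at most
\[
\Pr_{\mathcal D}\big[(2Y-1)f_t(X)\le2\eps\big]+O\bigg(\sqrt{\frac{\dim\F_k+\log(2K/\eps)}{n}}\bigg).
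\]
\end{corollary}

\begin{proof}
If $g\in\F_k$ is uniformly within $\eps$ of $f_t$, then
\[
\{(2y-1)f_t\le0\}\subseteq\{(2y-1)g\le\eps\}\subseteq\{(2y-1)f_t\le2\eps\}.
\]
The middle sets form a class of VC dimension at most $\dim\F_k+1$. Apply uniform convergence to that class.
\end{proof}

\section{On Sequences, Each Layer Is Learned and Retained}\label{sec:seq}

For the sequence architecture of example (iii) we can also give every block its own gate, as in~\cite{rezero,de}.

\begin{theorem}\label{thm:sep}
For the sequence architecture, Theorem~\ref{thm:main} remains true when block $\ell$ has its own trainable gate $\gamma_\ell$, initialized at zero.
\end{theorem}

\begin{proof}[Proof sketch]
Each gate satisfies its own conservation law. Reaching $g_k$ forces only $k$ gates to be open, while the next stage needs $k+1$. A comparison argument shows that no gate falls behind the largest by more than a constant factor. See Appendix~\ref{app:sep}.
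\end{proof}

The \emph{performance correlation} of~\cite{nak} is
\[
\mu_Y(F;G)=I(F;Y)-I(F;Y\mid G)=I(G;Y)-I(G;Y\mid F).
\]
Their Conjecture~1 asks for predictions $G_i$ of growing complexity such that $\mu_Y(F_t;G_i)$ is close to $I(F_t;Y)$ up to a time $T_i$, and close to $I(G_i;Y)$ afterwards. Put $G_i=g_i(X)$. Let $F_t$ be $f_t(X)$ rounded to the nearest of the finitely many values taken by $G_0,\dots,G_K$. Some rounding is needed, since the last digits of a real output could identify the whole input.

\begin{corollary}\label{cor:mi}
Take the sequence architecture, with one gate or separate gates, and let $\eps$ be small enough. With probability $1-\eps$, for all $i,k\le K$ and all $t$ in the $k$th plateau,
\[
\mu_Y(F_t;G_i)=\begin{cases}I(F_t;Y)&\text{if }k\le i,\\ I(G_i;Y)&\text{if }k\ge i.\end{cases}
\]
\end{corollary}

\begin{proof}
The support is finite, so $|f_t-g_k|\le\eps$ gives $F_t=G_k$ almost surely. Since $\F_j$ contains every function of $x_0,\dots,x_j$, we have $\psi'(G_j)=\Pr[Y=1\mid X_0,\dots,X_j]$. Thus $Y$ is independent of $X_0,\dots,X_j$ given $G_j$. It follows that $I(G_{j'};Y\mid G_j)=0$ whenever $j'\le j$, which gives both cases.
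\end{proof}

\section{Discussion and Future Work}\label{sec:disc}

In these networks, the order of learning comes from the architecture, and the separation between stages comes from the width. Several limits of the result deserve mention. It needs a gate and a smooth activation, so it does not cover the ReLU networks used in the experiments of~\cite{nak}. The required width depends on the distribution, and we have not quantified that dependence. Separate gates are handled only for sequences. Corollary~\ref{cor:mi} concerns scores, whereas~\cite{nak} measured thresholded labels, and thresholding can destroy the conditional independence we use. Finally, we do not show that test performance survives once the network interpolates a finite sample. That part of the picture proposed in~\cite{nak} is outside our results.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Write $\theta=(\gamma,W)$, where $W$ collects all the weights, and let $\theta_0$ be the initialization. Put
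\[
\alpha=\sqrt m,\qquad \Gamma_k=\alpha^{-1/(k+1)},\qquad \kappa=\frac1{4K+4},\qquad \delta=m^{-\kappa/2}.
\]
Positive constants $c,C$ may change between lines and do not depend on $m$. The notation $\asymp$ means equality up to such constants. All $o(\cdot)$ terms are uniform in time. Some arguments introduce a large constant $A$. The $o(\cdot)$ terms may depend on $A$, but $c$, $C$ and $O(\cdot)$ do not.

\subsection{A normal form}

Expand each activation about the value of its argument at $\gamma=0$, and substitute recursively. For $k\ge1$, the coefficient of $\gamma^k$ in $h_{L,p}$ is
\[
h_p^{[k]}=\sum_\tau c_\tau h_{\tau,p},\qquad c_\tau>0.
\]
Here $\tau$ ranges over isomorphism classes of labelled rooted trees with $k$ nodes. Each node $\nu$ carries a block $\ell_\nu\le L$. Each nonroot node has a parent $\nu^+$ with $\ell_{\nu^+}>\ell_\nu$, and carries a map $o_\nu\in\mathcal O$. In coordinates,
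\begin{equation}\label{eq:tree}
(h_{\tau,p})_j=\sum\varphi_{\tau,p}\big(x;(\omega_{\ell_\nu,i_\nu})_\nu\big)\prod_\nu(V_{\ell_\nu})_{j_\nu i_\nu}\prod_{\nu\ne\mathrm{root}}(U_{\ell_{\nu^+},o_\nu})_{i_{\nu^+}j_\nu}.
\end{equation}
The sum is over $i_\nu,j_\nu\in[m]$ with $j_{\mathrm{root}}=j$. The function $\varphi_\tau$ is the formula of shape $\tau$ with the indicated node weights, and $\omega_{\ell,i}$ consists of the $i$th rows of the matrices $U_{\ell,o}E$. Hence $\partial_\gamma^kf(0,W)\in\F_k$ for every $W$.

Choose $N>K$ with $\F_N=\bigcup_k\F_k$. By analyticity in $\gamma$, we always have $f\in\F_N$. We now regard $\F_N$ as a subspace of $L^2(\mathcal D)$. Let $P_k$ be the orthogonal projection onto $\F_k$, and let $Q_k=P_k-P_{k-1}$, with $Q_0=P_0$. Taylor's theorem gives
\begin{equation}\label{eq:normal}
f=\alpha\sum_{k=0}^N\gamma^ku_k,\qquad u_0=\frac{Q_0f}\alpha,\qquad
u_k=\frac1\alpha\int_0^1\frac{(1-s)^{k-1}}{(k-1)!}\,Q_k(\partial_\gamma^kf)(s\gamma,W)\,ds .
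\end{equation}
Put $u=\sum_ku_k$ and $J=D_Wu(\theta_0)$. Let $r=-\nabla\Ls(f)$ and $r_k=-\nabla\Ls(g_k)$, with gradients taken in $\F_N$. Then $P_kr_k=0$, and Assumption~\ref{asm} gives $Q_{k+1}r_k\ne0$ for $k<K$.

The following is proved in Appendix~\ref{app:wide}.

\begin{proposition}\label{prop:wide}
For large $m$, with probability at least $1-\eps/2$, there is a norm $\|(\gamma,W)\|=\max(|\gamma|,\|W\|)$ with $\|\theta\|\le m^C|\theta|$ such that the following hold on $\Omega=\{\theta:\|\theta-\theta_0\|\le m^{-\kappa}\}$.
\begin{enumerate}[(a)]
\item $|D_Wu-J|+|\partial_\gamma u|\le\delta$, and $\|(D_Wu)^\top\chi\|\le m^{\kappa/2}|\chi|$ for $\chi\in\F_N$.
\item The operator $\Sigma=\E[JJ^\top]$ satisfies $|JJ^\top-\Sigma|\le\delta$ and $c\preceq\Sigma\preceq C$. Also $Q_i\Sigma Q_j=0$ when $i-j$ is odd.
\item $|u(\theta_0)|\le C/\alpha$ and $|\ip{u_1(\theta_0)}{r_0}|\ge c/\alpha$.
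\item $\sup_{x\in\mathcal X}|\partial_\gamma^kf(x)|\le C(1+\alpha|\theta-\theta_0|)$ for $k\le N$.
\end{enumerate}
\end{proposition}

\subsection{From SGD to a flow}

With probability $1-o(1)$ we have $|\theta_0|=O(\sqrt m)$. On the ball $|\theta|\le m$, the first two derivatives of the output and of the per-example loss are bounded by some $M=m^{O(1)}$.

Divide the steps into groups of $\lceil\eta^{-1/2}\rceil$, and interpolate linearly between the endpoints of the groups. Within a group the iterate moves by at most $2M\sqrt\eta$. By the vector Azuma inequality, the average gradient noise in a group exceeds $M\eta^{1/8}$ with probability at most $2\exp(-c\eta^{-1/4})$. So with probability $1-o(1)$, for $t\le1$ and until the iterates leave the ball, the interpolation satisfies
\[
\dot\theta=-\nabla_\theta\Ls+\mathrm{err},\qquad|\mathrm{err}|\le CM^2\eta^{1/8}.
\]
It follows that $\dot\Ls\le-\frac12\max(|\dot\theta|,|\nabla_\theta\Ls|)^2+\frac12|\mathrm{err}|^2$. The initial loss is $O(1)$ and the loss is bounded below. Hence $|\theta-\theta_0|\le C$, and the ball is not left before time $1$.

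For $\eta\le m^{-C}$ the error is at most $m^{-5}$ in both norms, and the interpolated network is uniformly within $m^{-5}$ of the SGD iterate. We omit the error from now on. Every estimate below has slack at least $m^{-2}$, and we use $\dot\Ls\le-c|\nabla_\theta\Ls|^2$ only when $|\nabla_\theta\Ls|\ge c$.

\subsection{Basic estimates}

Define
\[
\rho_k=\alpha\gamma^kQ_kr,\qquad\rho=\sum_k\rho_k,\qquad v=|\rho|,\qquad\lambda(t)=\frac1\alpha+\int_0^tv,\qquad d_k=|f-P_kf|.
\]
By \eqref{eq:normal}, $\dot W=(D_Wu)^\top\rho$. On $\Omega$ we therefore have $|\nabla_W\Ls|\asymp v$, and
\begin{equation}\label{eq:gate}
\dot\gamma=\alpha\sum_{k\ge1}k\gamma^{k-1}\ip{u_k}{r}+O(\delta v),\qquad
\gamma\dot\gamma=\sum_kk\ip{u_k}{\rho_k}+O(\delta|\gamma|v).
\end{equation}
Since $|u|\le C(\lambda+|\gamma|)$, integrating the second identity gives $|\gamma|\le C\lambda$. Consequently $|\theta-\theta_0|\le C\lambda$, and
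\begin{gather}
u=u(\theta_0)+\Sigma\int_0^t\rho+O(\delta\lambda),\label{eq:u}\\
d_{k-1}\le\alpha|\gamma|^k\big(|u_k|+C\lambda^2\big)\le C\alpha|\gamma|^k\lambda\le C\alpha\lambda^{k+1}.\label{eq:d}
\end{gather}
Also $\|\theta-\theta_0\|\le Cm^{\kappa/2}\lambda$. As $\Gamma_K=m^{-2\kappa}$, the trajectory stays in $\Omega$ while $\lambda\le\Gamma_K\log m$. The induction below takes place in this range.

In this range $d_K=o(1)$. Cross-entropy is Lipschitz, and it is coercive on $\F_K$ because it is strictly convex and attains its minimum there. Square loss is coercive everywhere. In both cases $|f|\le C$, so the Hessian of $\Ls$ lies between $c$ and $C$ on the segment from $f$ to any $g_k$. For $k\le K$ this gives
\begin{gather}
c|f-g_k|^2-Cd_k\le\Ls(f)-\Ls_k\le C|f-g_k|^2+Cd_k,\label{eq:loss}\\
|f-g_k|\le C(|P_kr|+d_k),\qquad v\ge\alpha|\gamma|^k|P_kr|.\label{eq:grad}
\end{gather}
For \eqref{eq:loss}, expand at $g_k$ and use $|\ip{r_k}{f-g_k}|\le Cd_k$. For the first part of \eqref{eq:grad}, use
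\[
c|f-g_k|^2\le\ip{r_k-r}{f-g_k}=-\ip{P_kr}{f-g_k}+\ip{r_k-r}{f-P_kf}.
\]
The second part follows from $|\gamma|\le1$.

Suppose that at time $t$ we have $\lambda\le\Gamma_k\log m$ and $\Ls(f)\ge\Ls_k+c$. Then $d_k=o(1)$ on $[0,t]$. By \eqref{eq:loss} and \eqref{eq:grad}, $|P_kr|$ is bounded below there, and so $|\rho_i|\le C\lambda v$ for $i>k$. Under these two hypotheses, therefore,
\begin{equation}\label{eq:high}
|P_kr|\ge c\ \text{ on }[0,t],\qquad\int_0^t|\rho_i|\le C\lambda^2\quad(i>k).
\end{equation}

\subsection{The conservation law}

Let $B_k$ be the diagonal block, on the range of $Q_k$, of the inverse of $P_k\Sigma P_k$ on $\F_k$. Then $c\preceq B_k\preceq C$. Since $\Sigma$ does not mix parities, $B_k$ is also the corresponding block of the inverse of $P_{k+1}\Sigma P_{k+1}$.

Put $\tau_0=0$. For $j\ge1$, let $\tau_j$ be the first time at which the loss equals $(\Ls_{j-1}+\Ls_j)/2$. We prove by induction that $\tau_j=o(1)$ and that, at time $\tau_j$,
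\begin{equation}\tag{$H_j$}
\lambda\le C\Gamma_j,\qquad\gamma^2=j\ip{u_j}{B_ju_j}+o(\lambda^2).
\end{equation}
The case $j=0$ is immediate.

\begin{lemma}\label{lem:cons}
Assume $(H_j)$ and put $k=j+1$. Suppose that throughout $[\tau_j,t]$ the integrals $\int_0^\cdot|\rho_i|$ are $o(\lambda)$ for $i>k$. If $j\ge1$, suppose also that $|\gamma|\ge\Gamma_j/\log m$ there. Then at time $t$,
\begin{gather}
\big|\gamma^2-j\ip{u_j}{B_ju_j}-k\ip{u_k}{B_ku_k}\big|\le C\alpha^{-2}+o(\lambda^2),\label{eq:cons}\\
|u_k|\le\frac C\alpha+C\int_0^t|\rho_k|+o(\lambda).\label{eq:uk}
\end{gather}
\end{lemma}

\begin{proof}
Let $w=(P_k\Sigma P_k)^{-1}P_ku(\theta_0)+\int_0^tP_k\rho$, and let $w_i=Q_iw$. By \eqref{eq:u},
\[
w=(P_k\Sigma P_k)^{-1}P_ku+o(\lambda).
\]
For $i<j$, boundedness of $f$ gives $|u_i|\le C/(\alpha|\gamma|^i)\le C\Gamma_j^2\log^jm=o(\lambda)$. The indices $j$ and $k$ have opposite parity. Hence $w_i=B_iu_i+o(\lambda)$ for $i\in\{j,k\}$, which proves \eqref{eq:uk}.

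Since $\dot w_i=\rho_i$, equation \eqref{eq:gate} becomes
\[
\gamma\dot\gamma=\sum_{i\in\{j,k\}}i\ip{B_i^{-1}w_i}{\dot w_i}+o(\lambda v)+O(\lambda)\sum_{i>k}|\rho_i|.
\]
The first sum is an exact derivative. So the expression inside the absolute value in \eqref{eq:cons} changes by $o(\lambda^2)$ between $\tau_j$ and $t$. At $\tau_j$ it is $O(\alpha^{-2})+o(\lambda^2)$, by $(H_j)$, \eqref{eq:uk} and, if $j\ge1$, \eqref{eq:high} with index $j$.
\end{proof}

\subsection{One stage}

Assume $(H_j)$. Put $k=j+1$ and $\Gamma=\Gamma_j$, so that $\alpha\Gamma^k=1$. If $j\ge1$, the loss is at most $\Ls_{j-1}-c$ after $\tau_j$. Then \eqref{eq:loss} and \eqref{eq:d} give
\begin{equation}\label{eq:open}
c\le d_{j-1}\le C\alpha|\gamma|^j\lambda\qquad(t\ge\tau_j,\ j\ge1).
\end{equation}
In particular $\lambda\ge c\Gamma$ after $\tau_j$. For $j=0$ this holds by the definition of $\lambda$.

\paragraph{Step 1: reaching the plateau.}
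Consider the times in $[\tau_j,\tau_j+\Gamma^{3/2}]$ at which $\lambda\le A\Gamma$. There $|\rho_i|\le CA^k$ for $i\ge k$. Together with \eqref{eq:high} at $\tau_j$ when $j\ge1$, this gives $\int_0^t|\rho_i|=o(\Gamma)$ for $i\ge k$.

If $j\ge1$, then Lemma~\ref{lem:cons} applies by \eqref{eq:open}. It gives $|u_j|\le C|\gamma|+o(\Gamma)$ and $u_k=o(\Gamma)$. The first bound yields $c\le d_{j-1}\le C\alpha|\gamma|^{j+1}+o(1)$, so $|\gamma|\ge c\Gamma$. The second yields $d_j=o(\Gamma)$.

If $j=0$, then \eqref{eq:gate} gives $|\dot\gamma|\le CA+C\delta v$. So $\gamma=o(\Gamma)$, and again $d_j=o(\Gamma)$.

Let $\mathcal E=\Ls(f)-\Ls_j$. Choose a threshold $\mathcal E_*=o(\Gamma)$ with $\mathcal E_*\ge\Gamma/\log m$ and $d_j=o(\mathcal E_*)$. While $\mathcal E\ge\mathcal E_*$, the bounds \eqref{eq:loss} and \eqref{eq:grad} give $v\ge c\sqrt{\mathcal E}/\Gamma$. Hence
\begin{equation}\label{eq:descent}
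\frac d{dt}\sqrt{\mathcal E}\le-\frac{cv}\Gamma\le-\frac{c\sqrt{\mathcal E}}{\Gamma^2}.
\end{equation}
The first inequality gives $\lambda\le C\Gamma$, so for large $A$ the restriction $\lambda\le A\Gamma$ never binds. The second shows that $\mathcal E\le\mathcal E_*$ first holds at a time $s\le\tau_j+C\Gamma^2\log m$. If $j=K$, the induction ends here.

\paragraph{Step 2: passing below the plateau.}
Let $c_1$ be a small constant. Let $s'$ be the time at which $\int_s^{s'}(1+v)=c_1\Gamma$. On $[s,s']$ we have $\lambda\le C\Gamma$ and $d_j\le C\Gamma$. By \eqref{eq:loss}, $r=r_j+o(1)$ there.

If $j\ge1$, then \eqref{eq:open} gives $|\gamma|\ge c\Gamma$, and so $v\ge\alpha|\gamma|^k|Q_kr|\ge c$.

If $j=0$, then \eqref{eq:u} and $Q_1\Sigma Q_0=0$ give $|u_1-u_1(\theta_0)|\le(Cc_1+o(1))/\alpha$. For small $c_1$, Proposition~\ref{prop:wide}(c) and \eqref{eq:gate} then give $|\partial_\gamma\Ls|\ge c-C\delta v$.

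In both cases $|\nabla_\theta\Ls|\ge c(1+v)$. The loss thus falls by at least $c\Gamma$ on $[s,s']$, and at $s'$ it is at most $\Ls_j-c\Gamma$.

\paragraph{Step 3: the escape.}
For $t\ge s'$, define $\xi>0$ by
\[
\alpha\xi^{k+1}=\Ls_j-\Ls(f).
\]
Step 2 gives $\xi\ge c\Gamma\ge c\lambda(s')$. By \eqref{eq:loss} and \eqref{eq:d},
\begin{equation}\label{eq:xi}
\xi^{k+1}\le C|\gamma|^k\big(|u_k|+\lambda^2\big)\le C|\gamma|^k\lambda .
\end{equation}
In particular $\xi\le C\lambda$.

Consider the times after $s'$ and before $\tau_k$ up to which $\lambda\le A\xi$. There $\xi\le C\Gamma_k$, so \eqref{eq:high} applies. Also $|\gamma|\ge c\xi/A$ by \eqref{eq:xi}. Lemma~\ref{lem:cons} now gives
\[
|u_k|\le C|\gamma|+C/\alpha+o(\lambda)\le C(|\gamma|+\xi).
\]
Substituting this in \eqref{eq:xi} improves the bound on the gate to $|\gamma|\ge c\xi$, with $c$ independent of $A$. Therefore $v\ge c\alpha\xi^k$, and
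\begin{equation}\label{eq:escape}
\dot\xi\ge\frac{cv^2}{\alpha\xi^k}\ge cv\ge c\alpha\xi^k.
\end{equation}
The inequality $\dot\xi\ge cv$ gives $\lambda\le C\xi$, so for large $A$ the restriction never binds. Thus $\tau_k$ is reached, and
\[
\lambda\asymp\xi\asymp|\gamma|\qquad\text{on }[s',\tau_k].
\]
At $\tau_k$ these quantities are of order $\Gamma_k$. Then $|u_j|\le C/(\alpha|\gamma|^j)\le C\Gamma_k^2$, and \eqref{eq:cons} gives $(H_k)$.

\paragraph{Duration.}
By \eqref{eq:escape}, multiplying $\xi$ by a fixed factor from the level $\xi_0$ takes time at most $C/(\alpha\xi_0^{k-1})$. If the factor is large enough, $\lambda$ increases by at least $\xi_0$ during this time $\Delta t$. By Cauchy--Schwarz,
\[
\xi_0^2\le\Delta t\int v^2\le C\,\Delta t\,\alpha\xi_0^{k+1}.
\]
So $\Delta t\asymp1/(\alpha\xi_0^{k-1})$. Sum this over the scales between $\Gamma_{k-1}$ and $\Gamma_k$, and add $s'\le\tau_j+C\Gamma$. We obtain
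\[
\tau_1\asymp\alpha^{-1}\log m,\qquad\tau_k\asymp\Gamma_{k-1}=m^{-1/(2k)}\quad(k\ge2).
\]
This completes the induction.

\subsection{Conclusion}

Fix a constant $\eps'>0$, small in terms of $\eps$ and the constants above. Let $T_j$ be the first time from $\tau_j$ on at which $\Ls(f)\le\Ls_j+\eps'$. By \eqref{eq:descent}, $T_j\le\tau_j+C\Gamma_j^2\log(1/\eps')$. This gives the stated orders of the $T_j$.

Let $j<K$ and $k=j+1$. While $\lambda\le\eps'\Gamma_k$, we have $d_j\le C\eps'$. So \eqref{eq:loss} gives $|f-g_j|\le\eps/2$ from $T_j$ until $\lambda=\eps'\Gamma_k$. By Proposition~\ref{prop:wide}(d), from time $0$ until the same moment, $f$ is uniformly within $C\alpha\lambda^{k+1}\le\eps/2$ of its Taylor polynomial of degree $j$ in $\gamma$. That polynomial lies in $\F_j$.

By \eqref{eq:escape} and \eqref{eq:descent}, the time from $\lambda=\eps'\Gamma_k$ to $T_k$ is at most $\Gamma_k^2=m^{-1/(k+1)}$ times a constant depending on $\eps'$. This is $o(T_k)$, which proves (a) and (b).

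At $T_K$ we have $d_K=o(1)$, so \eqref{eq:loss} gives $|f-g_K|\le\eps/2$. The loss then stays below $\Ls_K+2\eps'$ up to time $1$. If $g_K$ minimizes $\Ls$ over $\F_N$, strict convexity keeps $f$ within $\eps/2$ of $g_K$. \qed

\section{Proof of Proposition~\ref{prop:wide}}\label{app:wide}

Fix a finite set of inputs on which functions in $\F_N$ are determined by their values. Below, $x$ ranges over this set.

A \emph{program} is an $\R^m$-valued function of $\theta$ built by a finite recipe that does not depend on $m$. Its \emph{leaves} are $\mathbf 1$, the vectors $\alpha a_b$, the columns of $E$, and the vectors $\sigma^{(n)}(z_{\ell,p}(x))$. Its operations are linear combination, multiplication by $\gamma$, coordinatewise product $\odot$, and multiplication by a square weight matrix or its transpose. The \emph{mean} of a program $y$ is $\mathbf 1^\top y/m$.

Each $z_{\ell,p}(x)$ is a program, and each $\alpha^{-1}\partial_\gamma^kf(x)$ is a mean. By backpropagation, for any mean $S$ and any square weight matrix $G$,
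\begin{equation}\label{eq:back}
\nabla_GS=\sum\frac{yy'^\top}m,\qquad\nabla_{a_b}S=\frac y\alpha,\qquad\nabla_{\text{column of }E}\,S=\frac ym.
\end{equation}
Here the sum is finite and each $y,y'$ is some program. Also $\partial_\gamma S$ is a mean.

\subsection{Moments at initialization}

A \emph{word} is built from leaves using only $\odot$ and matrix multiplications, all evaluated at $\theta_0$. Its \emph{length} is its number of leaves plus its number of matrices. At $\theta_0$, every program is a linear combination of words.

\begin{lemma}\label{lem:mom}
Every moment of a coordinate of a fixed word is bounded as $m\to\infty$. Every mean has variance $O(1/m)$ at $\theta_0$.
\end{lemma}

\begin{proof}
Suppose first that the leaves are independent of the square matrices. Coordinatewise powers of words are words, so it suffices to bound an expectation. A coordinate of a word with $n$ matrices is a sum over index assignments to a tree with $n$ edges and a fixed root index. By Wick's formula, its expectation is a sum over pairings of the edges. Each pairing has weight $m^{-n/2}$. Identifying the paired edges gives a connected graph with $n/2$ edges, which has at most $n/2$ free indices. The leaves have bounded moments, so H\"older's inequality bounds the total by a constant.

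In fact the leaves depend on the square matrices, but only through the products $UE$. By Gaussian conditioning, we may keep $UE$ and replace each $U$ by
\[
\tilde U+(UE-\tilde UE)(E^\top E/m)^{-1}E^\top/m,
\]
where $\tilde U$ is an independent copy. Allow the columns of $UE$ as additional leaves. A word then becomes a finite sum of words of the independent kind, multiplied by means of such words and by entries of $(E^\top E/m)^{-1}$. Those entries have bounded moments as $m\to\infty$, because $d$ is fixed. H\"older's inequality gives the first assertion.

The second follows from the first, \eqref{eq:back} and the Gaussian Poincar\'e inequality.
\end{proof}

\subsection{Parts (b) and (c)}

By \eqref{eq:back}, the entries of $JJ^\top$ are polynomials of degree at most two in means, with bounded coefficients. Lemma~\ref{lem:mom} gives $\Sigma=O(1)$, and $JJ^\top-\Sigma=O(m^{-1/2})$ in probability.

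Replacing every $V_\ell$ by $-V_\ell$ is an isometry that preserves the law of the weights. It multiplies $u_k(0,W)$ by $(-1)^k$. Hence $Q_i\Sigma Q_j=0$ when $i-j$ is odd.

For the lower bound on $\Sigma$, it suffices by compactness to prove $\liminf_m\ip\chi{\Sigma\chi}>0$ for each fixed $\chi\ne0$. With $h_p^{[0]}=Ex_p$, put
\[
H_{k,b}=\E_X\Big[(Q_k\chi)(X)\sum_p\Lambda_{bp}h^{[k]}_p(X)\Big]\in\R^m .
\]
Keeping only the gradients in the $a_b$ gives $\ip\chi{\Sigma\chi}\ge\frac1m\sum_b\E|\sum_kH_{k,b}|^2$. Let $k$ be the largest index with $Q_k\chi\ne0$. Let $\Pi_k$ be the projection onto the $k$th Wiener chaos in the entries of the $V_\ell$. Since $H_{i,b}$ has degree $i$ in these entries,
\[
\ip\chi{\Sigma\chi}\ge\frac1m\sum_b\E|\Pi_kH_{k,b}|^2 .
\]
For $k=0$ the right side is $\sum_b|\E_X[\chi(X)\sum_p\Lambda_{bp}X_p]|^2$, which is positive.

For $k\ge1$ we compute $\frac1m\E\ip{\Pi_kh_{\tau,p}(x)}{\Pi_kh_{\tau',p'}(x')}$ from \eqref{eq:tree}. The covariance of the top chaos components of two Gaussian monomials is the sum over pairings that match every factor of one with a factor of the other. Here these are the bijections from the nodes of $\tau$ to those of $\tau'$ that preserve block labels.

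The root is the unique node with the largest label, so such a bijection matches the roots. The sum over $j_{\mathrm{root}}$ cancels the factor $1/m$. The pairing weight $m^{-k}$ turns the sum over the $i_\nu$ into an average. The sum over each other $j_\nu$ is an inner product of two rows of the matrices $U$.

All but an $O(1/m)$ fraction of the tuples $(i_\nu)$ have distinct entries. For these, the two rows coincide if the bijection preserves the parent of $\nu$ and the map $o_\nu$, and otherwise they are independent. The inner product accordingly tends to $1$ or $0$, with all moments. So only isomorphisms contribute in the limit. The weights $\omega_{\ell_\nu,i_\nu}$ converge in law to independent standard Gaussians and have bounded moments. Therefore
\begin{equation}\label{eq:limit}
\frac1m\E|\Pi_kH_{k,b}|^2\longrightarrow\sum_\tau c_\tau^2\,|\mathrm{Aut}\,\tau|\;\E_\omega\Big\langle Q_k\chi,\sum_p\Lambda_{bp}\varphi_{\tau,p}(\cdot\,;\omega)\Big\rangle^2 .
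\end{equation}
Suppose this limit vanishes for every $b$. By continuity in $\omega$, the function $Q_k\chi$ is then orthogonal to all generators of size $k$ in Definition~\ref{def:formula}. It is also orthogonal to $\F_{k-1}$ and lies in $\F_k$, so it is zero. This contradiction proves (b).

At $\theta_0$, each $\partial_\gamma^kf(x)$ has the form $\sum_ba_b^\top y_b$ for programs $y_b$ independent of the $a_b$. It is therefore $O(1)$ in probability, and so
\begin{equation}\label{eq:init}
|u(\theta_0)|+|\partial_\gamma u(\theta_0)|\le C/\alpha .
\end{equation}
Take $\chi=Q_1r_0\ne0$. Given the other weights, $\alpha\ip{u_1(\theta_0)}{r_0}$ is a centered Gaussian with variance $\frac1m\sum_b|H_{1,b}|^2$. By \eqref{eq:limit} and Lemma~\ref{lem:mom}, this variance is at least $c$ with probability $1-o(1)$. This proves (c).

\subsection{A norm adapted to the initialization}

\begin{lemma}\label{lem:norm}
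Fix $\beta\in(0,1/4)$ and finitely many leaves. Put $q=m^\beta$ and $n_1=\lceil2+1/\beta\rceil$. With probability $1-o(1)$, there is a norm on $\R^m$ in which these leaves have norm at most $q$ at $\theta_0$, and
\[
\|y\|_\infty\le\|y\|\le qm^{n_1}\|y\|_\infty,\qquad\|y\odot y'\|\le\|y\|\,\|y'\|,\qquad\|Gy\|\le q\|y\|
\]
whenever $G$ is an initial square weight matrix or its transpose.
\end{lemma}

\begin{proof}
Allow as extra leaves all \emph{tiny} vectors, those with $\|y\|_\infty\le m^{-n_1}$. We claim that every word of length $n$ has sup norm at most $q^n$.

Call a word \emph{short} if $n\le n_1$. With probability $1-o(1)$, all the square matrices have Euclidean operator norm at most $3$. By Lemma~\ref{lem:mom}, the finitely many short words without tiny leaves have sup norm at most $q$, also with probability $1-o(1)$. A short word with a tiny leaf has sup norm at most $m^{-n_1}(3\sqrt m)^{n_1}\le1$.

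For $n>n_1$ we show by induction that even the Euclidean norm is at most $q^n$. If the last operation is applied only to short words, that norm is at most $3\sqrt m\,q^2\le q^{n_1}$. Otherwise some argument $y$ is long, and we use $|Gy|\le3|y|$ or $|y\odot y'|\le|y|\,\|y'\|_\infty$. This proves the claim.

Define $\|y\|$ as the infimum of $\sum_i|c_i|q^{\mathrm{length}(y_i)}$ over finite representations $y=\sum_ic_iy_i$ by words. The claim gives the lower bound, and the tiny leaves give the upper bound. The other properties follow from the definition of length.
\end{proof}

\subsection{Parts (a) and (d)}

Let $\|W\|$ be the maximum of the following: the norms of the vectors $\alpha a_b$, the norms of the columns of $E$, and the induced operator norms of the square matrices and their transposes. Then $\|\theta\|\le m^{n_1+1}|\theta|$.

We need finitely many programs, namely those in $\alpha^{-1}\partial_\gamma^kf(x)$ for $k\le N+1$ and in the gradients \eqref{eq:back} of these means. We claim that each satisfies, on $\Omega$,
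\begin{equation}\label{eq:stable}
\|y(\theta)\|\le q^{C_0},\qquad\|y(\theta)-y(\theta_0)\|\le q^{C_0}m^{-\kappa},
\end{equation}
where $C_0$ depends only on the recipes, provided $\beta$ is small enough.

Argue by induction along the recipe, treating $\sigma^{(n)}(z)$ as built from the program $z$. Lemma~\ref{lem:norm} handles every operation except this one. Write $z(\theta)=z_0+\Delta$, where inductively $\|\Delta\|\le m^{-\kappa/2}$. Expand $\sigma^{(n)}(z_0+\Delta)$ to a fixed order $n_2\ge2(n_1+1)/\kappa$, and include all the resulting vectors $\sigma^{(n+i)}(z_0)$ among the leaves of Lemma~\ref{lem:norm}. The nonconstant terms have total norm at most $2q\|\Delta\|$.

With probability $1-o(1)$ we have $\|z_0\|_\infty\le\log m$. The remainder then has sup norm at most $q\|\Delta\|^{n_2+1}$, so its norm is at most $q^2m^{n_1}\|\Delta\|^{n_2+1}\le\|\Delta\|$. Thus this operation costs a factor $3q$, whatever the value of $n_2$. This proves \eqref{eq:stable}.

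Now use
\[
|yy'^\top/m|\le\|y\|\,\|y'\|,\qquad\|yy'^\top/m\|_{\mathrm{op}}\le\|y\|\,\|y'\|,\qquad|y/\alpha|\le\|y\|.
\]
Let $S=\alpha^{-1}\partial_\gamma^kf(x)$ with $k\le N$. By \eqref{eq:back} and \eqref{eq:stable}, on $\Omega$ we have
\[
\|\nabla_WS\|\le Cq^{2C_0},\qquad|\nabla_\theta S(\theta)-\nabla_\theta S(\theta_0)|\le Cq^{2C_0}m^{-\kappa}.
\]
Choose $\beta<\kappa/(8C_0)$. Part (a) follows from \eqref{eq:normal} and \eqref{eq:init}. Part (d) follows because $\Omega$ is convex, and $\alpha S(\theta_0)$ and $|\nabla_\theta S(\theta_0)|$ are $O(1)$ in probability. \qed

\section{Proof of Theorem~\ref{thm:sep}}\label{app:sep}

\subsection{Normal form and conservation laws}

For $S\subseteq[L]$, let $\gamma_S=\prod_{\ell\in S}\gamma_\ell$, and let $\partial_S$ be the corresponding mixed derivative. A network with at most $k$ nonzero gates computes a function in $\F_k$. By the fundamental theorem of calculus,
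\[
f=\sum_S\gamma_S\Phi_S,\qquad\Phi_S=\int_{[0,1]^S}(\partial_Sf)\big((s_\ell\gamma_\ell)_{\ell\in S},0_{S^c},W\big)\,ds\in\F_{|S|}.
\]
In $Q_kf=\sum_{|S|\ge k}\gamma_SQ_k\Phi_S$, group the terms by the $k$ smallest elements of $S$. This gives
\[
f=\alpha\sum_S\gamma_Su_S,
\]
where $u_S$ lies in the range of $Q_{|S|}$ and equals $\alpha^{-1}Q_{|S|}\partial_Sf$ at $\gamma=0$.

Appendix~\ref{app:wide} applies to $u=(u_S)_S$, with mixed derivatives in place of $\partial_\gamma^k$. The lower bound in (c) holds for each singleton. Part (b) becomes stronger. Changing the sign of a single $V_\ell$ shows that $\Sigma$ is block diagonal in $S$. The network blocks are identically distributed, so the diagonal block $\Sigma_{|S|}$ depends only on $|S|$. It is bounded below by \eqref{eq:limit}, restricted to trees that use each block of $S$ once, because paths span $\F_{|S|}$.

Put $\rho_S=\alpha\gamma_SQ_{|S|}r$ and $v=(\sum_S|\rho_S|^2)^{1/2}$, and define $\lambda$ as before. Let
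\[
w_S=\Sigma_{|S|}^{-1/2}u_S(\theta_0)+\Sigma_{|S|}^{1/2}\int_0^t\rho_S .
\]
As in \eqref{eq:gate} and \eqref{eq:u}, we have $|\gamma|\le C\lambda$, $u_S=\Sigma_{|S|}^{1/2}w_S+O(\delta\lambda)$, and
\begin{equation}\label{eq:gates}
\dot\gamma_\ell=\alpha\sum_{S\ni\ell}\gamma_{S\setminus\ell}\ip{u_S}{r}+O(\delta v).
\end{equation}
Multiplying by $\gamma_\ell$ and integrating gives, at all times,
\begin{equation}\label{eq:cons2}
\gamma_\ell^2=\sum_{S\ni\ell}|w_S|^2+O(\alpha^{-2}+\delta\lambda^2).
\end{equation}
Let $\pi_k$ be the product of the $k$ largest $|\gamma_\ell|$. Then
\[
v\ge\alpha\pi_k|P_kr|,\qquad d_{k-1}\le C\alpha\pi_k\Big(\max_{|S|=k}|u_S|+\lambda^2\Big),\qquad\max_{|S|=k}|u_S|\le C\pi_k^{1/k}+\frac C\alpha+o(\lambda).
\]
Also $|u_S|\le C/\alpha+C\int_0^t|\rho_S|+o(\lambda)$.

These inequalities replace \eqref{eq:d}, the bound on $v$ in \eqref{eq:grad}, and Lemma~\ref{lem:cons}. Step 1 then holds with $\pi_j$ in place of $|\gamma|^j$, and Step 3 holds with $\pi_k$ in place of $|\gamma|^k$. In particular $\pi_k\asymp\lambda^k$ on $[s',\tau_k]$. Step 2 is unchanged for $j=0$. For $j\ge1$ it needs $\pi_{j+1}\ge c\Gamma^{j+1}$ on $[s,s']$. To obtain this, we replace the second part of $(H_j)$, for $j\ge1$, by
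\begin{equation}\label{eq:all}
\min_\ell|\gamma_\ell(\tau_j)|\ge c\Gamma_j .
\end{equation}

\subsection{No gate falls behind}

Keep the notation $k=j+1$ and $\Gamma=\Gamma_j$. Suppose that $\pi_j\ge c\lambda^j$ and $1/\alpha=o(\lambda)$. Then $\alpha\lambda^i|Q_ir|\le Cv$ for $i\le j$. By \eqref{eq:cons2}, $|u_S|\le C|\gamma_\ell|+o(\lambda)$ for $S\ni\ell$. So \eqref{eq:gates} gives
\begin{equation}\label{eq:slow}
|\dot\gamma_\ell|\le C\big(|\gamma_\ell|+o(\lambda)\big)\big(\dot\lambda/\lambda+\alpha\lambda^j\big).
\end{equation}

Let $j\ge1$. On $[\tau_j,s']$ we have $\lambda\asymp\Gamma$, and $\pi_j\ge c\lambda^j$ by the analogue of \eqref{eq:open}. This interval has length $O(\Gamma)$, so the last factor of \eqref{eq:slow} has bounded integral. By \eqref{eq:all} and Gr\"onwall's inequality, every gate stays above $c\Gamma$ in absolute value. This completes Step 2, and hence Step 3.

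It remains to prove \eqref{eq:all} at $\tau_k$. Let $t_A$ be the time at which $\lambda=\Gamma_k/A$, for a large constant $A$. By \eqref{eq:escape}, the last factor of \eqref{eq:slow} has bounded integral over any part of $[s',\tau_k]$ on which $\lambda$ changes by a bounded factor. So it suffices to show that all gates are comparable to $\lambda$ at $t_A$. Put $e=\Sigma_k^{1/2}Q_kr_j$, so that $|e|\asymp1$.

\paragraph{The case $k=1$.}
Let $y_\ell=\ip{w_{\{\ell\}}}{e}/|e|$ and $Z=\gamma+y\in\R^L$. At $s'$ we have $Z_\ell=y_\ell(0)+O(c_1\Gamma)$. If $c_1$ is small, Proposition~\ref{prop:wide}(c) shows that all coordinates of $Z(s')$ have absolute value $\asymp\Gamma$.

On $[s',t_A]$, convexity of $\Ls$ gives
\[
\alpha\xi^2\le\ip{r_0}{f}=\alpha|e|\,\gamma^\top y+o(\alpha\lambda^2).
\]
Hence $|Z|^2\ge4\gamma^\top y\ge c\lambda^2$. Also $|r-r_0|\le C\sqrt\alpha\,\lambda$ by \eqref{eq:loss}. From \eqref{eq:gates} and the definition of $w_S$ we get
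\[
\dot Z=\alpha|e|Z+O\big(\alpha\lambda(\sqrt\alpha\,\lambda+\delta)+\delta v\big).
\]
The main term does not change the direction of $Z$. By \eqref{eq:escape}, $\alpha\,dt\le C\,d\xi/\xi$. So the total change of $Z/|Z|$ on $[s',t_A]$ is at most $C/A+C\delta\log m$.

For large $A$, every $|Z_\ell|$ is therefore at least $c\lambda$ at $t_A$. Finally, \eqref{eq:cons2} gives $|y_\ell|\le|\gamma_\ell|+o(\lambda)$ there, so $|\gamma_\ell|\ge c\lambda$.

\paragraph{The case $k\ge2$.}
Let $\mathcal I$ be the time interval on which $A\Gamma\le\lambda\le\Gamma_k/A$. We first estimate the terms of \eqref{eq:cons2} on $\mathcal I$.

For $|S|>k$, we have $w_S=o(\lambda)$ by \eqref{eq:high}. For $i<k$, on $[s',\tau_k]$,
\[
\frac d{dt}\sum_{|S|=i}|w_S|^2=2\ip{Q_if}{r}+o(\lambda v)\le\frac{Cv}{\alpha\lambda^i}+o(\lambda v)\le\big(C\Gamma+o(\lambda)\big)v.
\]
So these sums are at most $C\lambda^2/A$ on $\mathcal I$. For $|S|=k$, put $y_S=\alpha|e|\int_s^t|\gamma_S|$. By \eqref{eq:loss}, $|r-r_j|\le C/A$ on $[s,t_A]$, and by Step 1, $w_S(s)=o(\Gamma)$. As long as no gate vanishes,
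\[
\big||w_S|-y_S\big|\le\frac CAy_S+o(\lambda).
\]

By \eqref{eq:slow}, there is $\vartheta\in(0,1/2]$, depending on $A$ but not on $m$, such that $\min_\ell|\gamma_\ell|>\vartheta\max_\ell|\gamma_\ell|$ from $s$ to the start of $\mathcal I$. Suppose that equality first occurs in $\mathcal I$, with $|\gamma_\ell|=\vartheta|\gamma_{\ell'}|$ and $|\gamma_{\ell'}|$ maximal. Summing over sets of size $k$, put
\[
R_1=\sum_{\ell'\in S,\ \ell\notin S}y_S^2,\qquad R_2=\sum_{\ell,\ell'\in S}y_S^2.
\]
Up to this time, exchanging one element of $S$ for another multiplies $y_S$ by at least $\vartheta$. Exchange $\ell'$ for $\ell$, and use \eqref{eq:cons2} together with $|\gamma_{\ell'}|\asymp\lambda$. This gives
\[
\gamma_{\ell'}^2\le(1+C/A)(R_1+R_2),\qquad\gamma_\ell^2\ge(1-C/A)(\vartheta^2R_1+R_2)-o(\lambda^2).
\]
Since $k\ge2$, in the largest term of $R_1$ we can instead exchange an element other than $\ell'$ for $\ell$. This gives $R_2\ge2^{-L}\vartheta^2R_1$. It follows that
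\[
\vartheta^2R_1+R_2=\vartheta^2(R_1+R_2)+(1-\vartheta^2)R_2\ge(1+2^{-L-2})\,\vartheta^2(R_1+R_2).
\]
For $A$ large, and then $m$ large, these inequalities give $\gamma_\ell^2>\vartheta^2\gamma_{\ell'}^2$, a contradiction. So all gates are comparable to $\lambda$ at $t_A$.

This proves \eqref{eq:all} at $\tau_k$. The durations and the conclusion follow as in Appendix~\ref{app:main}. For part (b), the Taylor polynomial of total degree $j$ in the gates lies in $\F_j$, because each of its coefficients involves at most $j$ blocks. \qed

\end{document}
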